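\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent\textbf{Proof: }}
\newcommand{\done}{\ $\blacksquare$\medskip}

\title{The worst-case log-density error of Gaussian process regression:
a corrected asymptotic form with a short proof, and a counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We examine the worst-case error in the logarithm of the output probability
density function (pdf) of a Gaussian process surrogate. The main theorem of
Sapsis and Blanchard equates this error, up to second-order terms, with a
weighted integral of the predictive standard deviation. That statement is false,
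so it has no proof at full strength. We show that for the Gaussian kernel in one
dimension its right-hand side, remainder included, can be an arbitrarily small
fraction of its left-hand side. We also find the correct first-order term. Under
explicit smoothness and nondegeneracy assumptions, we derive it from one Taylor
expansion of the characteristic function, with a remainder of any order less than
two. The same calculation shows that the likelihood-weighted sampling criterion
still bounds the error, after an arbitrarily small loss in the exponent.

\textbf{Keywords}: Gaussian process regression; Active learning;
Likelihood-weighted sampling; Density approximation; Worst-case error
\end{abstract}

\section{Introduction}

When experiments are expensive, the statistics of a system have to be computed
from a surrogate trained on few samples. The placement of those samples then
determines the quality of the answer, especially in the tails of the output
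distribution. This note concerns the mathematical basis of one rule for placing
them.

Mohamad and Sapsis \cite{MS} proposed choosing samples so as to reduce the error
in the logarithm of the output pdf, and gave a first-order formula for the change
of a pdf under a perturbation of the map. Likelihood-weighted acquisition
functions \cite{S20,BS} are inexpensive substitutes for that objective. To
justify them, Sapsis and Blanchard \cite[Theorem 3.2]{SB} stated an asymptotic
formula for the worst-case error of Gaussian process regression (GPR). Gong and
Pan \cite[Appendix B]{GP} later reported that they could not follow its proof.
They gave another derivation, also based on \cite{MS}, but of an upper bound for a
different quantity: the discrepancy between the pdfs of the upper and lower
confidence surfaces.

Two other lines of work bear on the question. Ditkowski, Fibich and Sagiv
\cite{DFS} showed, using an oscillatory perturbation, that an accurate pdf
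requires an accurate gradient of the surrogate. On the other hand, for very smooth
nondegenerate maps, the distance between pdfs is bounded by a weak distance raised
to any power below one; see Bally, Caramellino and Poly
\cite[Proposition 3.14]{BCP}, and R\'asonyi \cite{Ra} for a Fourier approach.

Our aim was a simpler proof of the theorem in \cite{SB}. \emph{This cannot be
achieved, because the theorem is false}, even when weakened to an upper bound with
an arbitrary constant. We prove a corrected formula instead
(Theorem~\ref{thm:main}), and then give the counterexample
(Theorem~\ref{thm:counter}), whose proof is independent of the correction. The
corrected formula is proved directly, without delta functions and without assuming
any result of \cite{MS} or \cite{SB}. The linearization that appears along the way
is that of \cite{MS}, and its remainder is controlled by the principle behind
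\cite{BCP,Ra}. The counterexample realizes the mechanism of \cite{DFS} inside the
unit sphere of a fixed native space. We know of no earlier statement of the
counterexample or of the corrected worst-case formula.

\section{Problem setup}

The input $x\in\R^n$ has a pdf $p_x$ supported in a closed bounded box $\Omega$.
For a map $y:\R^n\to\R$, let $p_y$ be the pdf of $y(x)$. We observe noise-free
values $Y$ of an unknown map at distinct points $X=\{x_1,\dots,x_N\}$. Pdfs are
compared on a compact interval $S$ through
\[
\mathbb D(p_1,p_2)=\int_S|\log p_1(s)-\log p_2(s)|\dd s .
\]

\subsection{Review of Gaussian process regression}

Let $k$ be a smooth ($C^\infty$), strictly positive-definite kernel, such as the
Gaussian. Let $\mathcal H_k$ be its reproducing kernel Hilbert space, with norm
$\|\cdot\|$. Every $f\in\mathcal H_k$ is smooth, and
\begin{equation}\label{eq:der}
|\partial^\alpha f(x)|\le\|f\|\,
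\big[\partial_x^\alpha\partial_{x'}^\alpha k(x,x')|_{x'=x}\big]^{1/2}
\end{equation}
for every multi-index $\alpha$ \cite[Corollary 4.36]{SC}. With
$K=(k(x_i,x_j))_{i,j}$, the predictive mean and covariance are
\[
\bar y(x)=k(x,X)K^{-1}Y,\qquad \bar k(x,x')=k(x,x')-k(x,X)K^{-1}k(X,x').
\]
We write
\[
\bar\sigma(x)=\bar k(x,x)^{1/2},\qquad \eps=\max_\Omega\bar\sigma,\qquad
p=p_{\bar y}.
\]
Small predictive variance means small $\eps$.

Let $\mathcal H_0$ be the subspace of functions vanishing on $X$. Its orthogonal
complement is the span of the $k(\cdot,x_i)$, which contains $\bar y$. The
function $\bar k(\cdot,x)$ is the projection of $k(\cdot,x)$ onto $\mathcal H_0$.
Hence
\begin{equation}\label{eq:rep}
g(x)=\langle g,\bar k(\cdot,x)\rangle\quad(g\in\mathcal H_0),\qquad
\sup_{g\in\mathcal H_0,\ \|g\|=1}|g(x)|=\|\bar k(\cdot,x)\|=\bar\sigma(x).
\end{equation}

\subsection{The worst-case criterion for data selection}

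Assume $\|\bar y\|\le1$. The maps of unit norm that agree with the data form the
set
\[
\mathcal A=\{\bar y+g:\ g\in\mathcal H_0,\ \|g\|=r\},\qquad
r=(1-\|\bar y\|^2)^{1/2},
\]
and the quantity of interest is
\[
Q=\sup_{y\in\mathcal A}\mathbb D(p_y,p).
\]
A candidate input $h$ is scored by the value of $Q$ after the pair
$(h,\bar y(h))$ is added to the data. This changes $\bar k$, but neither $\bar y$
nor $r$.

Theorem 3.2 of \cite{SB} asserts that
\begin{equation}\label{eq:claim}
Q=B(y)+\mathcal O(\eps^2),\qquad
B(y)=\int_{\bar y^{-1}(S)}
\frac{p_x(x)\,|p_y'(\bar y(x))|}{p_y(\bar y(x))^2}\,\bar\sigma(x)\dd x ,
\end{equation}
and $B(y)$ is subsequently replaced there by $B(\bar y)$. The supremum in
\cite{SB} is written over the whole unit sphere. Dropping agreement with the given
data can only increase the left-hand side, so our counterexample covers that
reading too.

Two steps in the derivation of \eqref{eq:claim} are invalid. First, it omits the
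first term on the right of the identity
\[
\frac{\delta'(s-t)}{p_y(s)}
=\frac{\delta'(s-t)}{p_y(t)}+\frac{p_y'(t)}{p_y(t)^2}\,\delta(s-t).
\]
Second, it treats the supremum in \eqref{eq:rep} as attained at all $x$ at once,
although the maximizer depends on $x$.

\section{Asymptotic form of the criterion for data selection}

Throughout this section we assume that $p_x$ is smooth on $\R^n$, and that for
some bounded open interval $J\supset S$ and some $\kappa>0$,
\begin{equation}\label{eq:ass}
|\nabla\bar y|\ge\kappa\ \text{ on }\operatorname{supp}p_x\cap\bar y^{-1}(J),
\qquad p\ge\kappa\ \text{ on }J .
\end{equation}
These conditions keep $S$ away from critical values of $\bar y$ and zeros of $p$,
where $\log p$ can be singular. All constants in this section depend only on
$k,p_x,\Omega,S,J,\kappa$ and the exponent $\gamma$ below. In particular, they are
uniform over all datasets satisfying \eqref{eq:ass}.

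Let $\Phi$ be the set of smooth functions $\varphi$ with $|\varphi|\le1$ and
support in the interior of $S$. Define
\begin{equation}\label{eq:Lambda}
w_\varphi(x)=p_x(x)\Big(\frac{\varphi}{p}\Big)'(\bar y(x)),\qquad
\Lambda=\sup_{\varphi\in\Phi}
\Big[\iint w_\varphi(x)\,\bar k(x,x')\,w_\varphi(x')\dd x\dd x'\Big]^{1/2}.
\end{equation}

\begin{theorem}\label{thm:main}
For every $\gamma\in(0,1)$ there are $\eps_0,C>0$ such that, whenever
$\eps\le\eps_0$,
\[
|Q-r\Lambda|\le C\eps^{2-\gamma}.
\]
\end{theorem}

\pf Let $y=\bar y+g\in\mathcal A$. By \eqref{eq:der} and \eqref{eq:rep}, the
derivatives of each order of $y,\bar y,g$ are uniformly bounded on $\Omega$, and
$|g|\le\bar\sigma\le\eps$ there. Taylor's formula on coordinate segments of length
$\sqrt\eps$ in $\Omega$ then gives $|\nabla g|\le C\sqrt\eps$.

\emph{Localization.} Fix a smooth $\chi:\R\to[0,1]$, supported in $J$ and equal to
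$1$ near $S$. Set
\[
\rho=p_x\,\chi(\bar y),\qquad
\tau=\Big(\int\rho\,\bar\sigma^2\dd x\Big)^{1/2}\in(0,\eps].
\]
Take $\eps_0\le1$ small enough that $|\nabla y|\ge\kappa/2$ on
$\operatorname{supp}\rho$, and that $\rho(x)=p_x(x)$ whenever $y(x)$ or
$\bar y(x)$ is within $\eps_0$ of $S$. For $u\in\{y,\bar y\}$ and
$\psi\in\{\rho,\rho g\}$, integrate by parts $j$ times using
$e^{i\xi u}=(i\xi)^{-1}|\nabla u|^{-2}\,\nabla u\cdot\nabla e^{i\xi u}$. Together
with the trivial bound for $|\xi|\le1$, this gives
\begin{equation}\label{eq:decay}
\Big|\int\psi\,e^{i\xi u}\dd x\Big|\le C_j(1+|\xi|)^{-j}
\qquad\text{for every }j .
\end{equation}
The image of the measure $\psi\dd x$ under $u$ therefore has a smooth density,
given by Fourier inversion. For $\psi=\rho$ this density equals $p_u$ on $S$. For
$\psi=\rho g$ and $u=\bar y$, call it $\mu_g$.

\emph{Expansion.} On $S$, the functions $p_y-p$ and $p_y-p+\mu_g'$ equal
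$\frac1{2\pi}\int e^{-i\xi s}R_q(\xi)\dd\xi$ for $q=1$ and $q=2$ respectively,
where
\[
R_1(\xi)=\int\rho\,e^{i\xi\bar y}\,(e^{i\xi g}-1)\dd x,\qquad
R_2(\xi)=\int\rho\,e^{i\xi\bar y}\,(e^{i\xi g}-1-i\xi g)\dd x .
\]
Taylor's formula and $\int\rho\le1$ give $|R_q(\xi)|\le(\tau|\xi|)^q$. By
\eqref{eq:decay}, also $|R_q(\xi)|\le C_j|\xi|^{-j}$ for every $j$. Use the first
bound for $|\xi|\le T=\tau^{-\gamma/6}$, and the second, with $j\ge1+12/\gamma$,
for $|\xi|>T$. Then
$\int|R_q|\le2\tau^qT^3+CT^{1-j}\le C\tau^{q-\gamma/2}$, so
\begin{equation}\label{eq:two}
|p_y-p|\le C\tau^{1-\gamma/2},\qquad
|p_y-p+\mu_g'|\le C\tau^{2-\gamma/2}\qquad\text{on }S .
\end{equation}
Decrease $\eps_0$ so that $|p_y-p|\le\kappa/2$ on $S$. Since $p\ge\kappa$, we
obtain $\log p_y-\log p=-\mu_g'/p+\mathcal O(\tau^{2-\gamma})$, uniformly on $S$
and in $y\in\mathcal A$.

\emph{Maximization.} Up to $\mathcal O(\tau^{2-\gamma})$, the distance
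$\mathbb D(p_y,p)$ is thus
\[
\int_S\frac{|\mu_g'|}{p}\dd s
=\sup_{\varphi\in\Phi}\int\Big(\frac\varphi p\Big)'\mu_g\dd s
=\sup_{\varphi\in\Phi}\int w_\varphi\,g\dd x
=\sup_{\varphi\in\Phi}
\Big\langle g,\int w_\varphi(x)\,\bar k(\cdot,x)\dd x\Big\rangle .
\]
The first equality is $L^1$ duality followed by integration by parts, the second
is the definition of $\mu_g$, and the third is \eqref{eq:rep}. The last integral
is an element of $\mathcal H_0$ whose squared norm is the double integral in
\eqref{eq:Lambda}. Taking the supremum over $g\in\mathcal H_0$ with $\|g\|=r$, and
exchanging the two suprema, gives $r\Lambda$.\done

The relation to \eqref{eq:claim} can be read from
$(\varphi/p)'=\varphi'/p-\varphi p'/p^2$. If we delete $\varphi'/p$ and replace
$\bar k(x,x')$ by $\bar\sigma(x)\bar\sigma(x')$, then $\Lambda$ becomes exactly
$B(\bar y)$. These two changes correspond to the two invalid steps noted in
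Section~2.

\subsection{A computable upper bound}

The supremum in $\Lambda$ can be bounded by a single integral, which involves the
uncertainty of the slope as well as that of the value. Put
$v=\nabla\bar y/|\nabla\bar y|^2$, and let
\[
\bar\sigma_v(x)^2=\sum_{i,j}v_i(x)v_j(x)\,
\partial_{x_i}\partial_{x'_j}\bar k(x,x')|_{x'=x}
\]
be the predictive variance of the derivative along $v$.

\begin{corollary}
For $\eps\le\eps_0$, with the integrand taken to be zero outside
$\operatorname{supp}p_x$,
\[
Q\le r\int_{\bar y^{-1}(S)}
\frac{|\nabla\cdot(p_xv)|\,\bar\sigma+p_x\,\bar\sigma_v}{p(\bar y)}\dd x
+C\eps^{2-\gamma}.
\]
\end{corollary}

\pf As shown above, $\Lambda$ is the supremum of $\int w_\varphi g\dd x$ over
$\varphi\in\Phi$ and unit vectors $g\in\mathcal H_0$. Because
$v\cdot\nabla\bar y=1$, we have
$w_\varphi=p_x\,v\cdot\nabla[(\varphi/p)(\bar y)]$, and so
\[
\int w_\varphi g\dd x=-\int\frac{\varphi(\bar y)}{p(\bar y)}
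\big[g\,\nabla\cdot(p_xv)+p_x\,v\cdot\nabla g\big]\dd x .
\]
Now use $|\varphi|\le1$, $|g|\le\bar\sigma$ and
$|v\cdot\nabla g|\le\bar\sigma_v$. The last bound follows from Cauchy--Schwarz
applied to difference quotients of \eqref{eq:rep}.\done

\subsection{Convergence under the likelihood-weighted criterion}

The criterion used in practice \cite{S20,BS} retains a guarantee, provided it is
integrated over the slightly larger set $\bar y^{-1}(J)$.

\begin{corollary}\label{cor:lw}
For $\eps\le\eps_0$,
\[
Q\le C\Big[\int_{\bar y^{-1}(J)}\frac{p_x(x)}{p(\bar y(x))}\,
\bar\sigma^2(x)\dd x\Big]^{(1-\gamma)/2}.
\]
\end{corollary}

\pf The first bound in \eqref{eq:two} gives $Q\le C\tau^{1-\gamma}$. The image of
$\rho\dd x$ under $\bar y$ has density $\chi p$, so $\chi p\le C$ by
\eqref{eq:decay}. Hence $\tau^2$ is at most $C$ times the bracket.\done

This shows that driving the criterion to zero suffices for convergence. It does
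not show that the weight $p_x/p(\bar y)$ is optimal.

Finally, $B(\bar y)$ is the correct first-order term of another error, in which
the pdf is held fixed and the worst case is taken separately at each input.

\begin{proposition}
For $\eps\le\eps_0$,
\[
\int_{\bar y^{-1}(S)}\sup_{y\in\mathcal A}
\big|\log p(y(x))-\log p(\bar y(x))\big|\,\frac{p_x(x)}{p(\bar y(x))}\dd x
=rB(\bar y)+\mathcal O(\eps^2).
\]
\end{proposition}

\pf By \eqref{eq:ass} and \eqref{eq:decay}, $(\log p)''$ is uniformly bounded
within distance $\eps_0$ of $S$. By Taylor's formula and \eqref{eq:rep}, the
supremum equals $r\bar\sigma\,|p'(\bar y)|/p(\bar y)+\mathcal O(\eps^2)$ on
$\Omega\cap\bar y^{-1}(S)$. Integrate, noting that the weight $p_x/p(\bar y)$ has
mass $|S|$ on this set.\done

\section{Analytical illustration: a counterexample to the original formula}

Take $n=1$, $\Omega=[0,1]$, and
\[
k(x,x')=e^{-(x-x')^2/2},\qquad f=\tfrac12k(\cdot,2).
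\]
Then $\|f\|=\frac12$, and $f'\ge e^{-2}>\frac18$ on $[0,1]$. Fix $0\le a<b\le1$
and let $S=[f(a),f(b)]$. Let $p_x$ be \emph{any} pdf on $[0,1]$ whose restriction
to $[a,b]$ is positive and $C^1$. The simplest instance is the uniform pdf with
$[a,b]=[0,1]$.

Let $X$ consist of the point $2$ and the nodes of any partition of $[0,1]$ that
includes $0,a,b,1$, and let $\ell$ be the length of its longest cell. The data are
the values of $f$ on $X$. Since $f$ lies in the span of the $k(\cdot,x_i)$, we have
$\bar y=f$ and $r=\sqrt3/2$ for every such design.

\begin{theorem}\label{thm:counter}
There is a constant $C$, independent of the partition, such that for
$\ell\le1/20$ we have $\eps\le\sqrt3\,\ell^2$, $0<Q<\infty$, and
\[
B(y)+\eps^2\le C\sqrt\ell\;Q\qquad\text{for every }y\in\mathcal A\cup\{\bar y\}.
\]
Hence \eqref{eq:claim} fails as $\ell\to0$, and so does every bound of the form
$Q\le C'(B(y)+\eps^2)$.
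\end{theorem}

\pf Below, $c$ and $C$ are positive constants independent of the partition. Let
$I_1,\dots,I_m$ be the cells contained in $[a,b]$, let $t_j$ maximize $\bar\sigma$
on $I_j$, and put
\[
M=\Big(\sum_j\bar\sigma(t_j)^2\Big)^{1/2}>0 .
\]
We compare each of $B(y)$, $Q$ and $\eps^2$ with $M$.

\emph{Upper bound for $B$.} For $g\in\mathcal H_0$, \eqref{eq:der} gives
$|g''|\le\sqrt3\,\|g\|$. Since $g$ vanishes at both ends of each cell, Rolle's
theorem gives $|g'|\le\sqrt3\,\ell\|g\|$ and $|g|\le\sqrt3\,\ell^2\|g\|$ on
$[0,1]$. Thus $\eps\le\sqrt3\,\ell^2$ by \eqref{eq:rep}. Moreover, every
$y\in\mathcal A\cup\{\bar y\}$ satisfies
$y'\ge\frac18-\frac32\ell\ge\frac1{20}$ on $[0,1]$, and maps $I_j$ onto $f(I_j)$.
The formula $p_y(y(x))=p_x(x)/y'(x)$ and \eqref{eq:der} now give $c\le p_y\le C$
and $|p_y'|\le C$ on $S$. Therefore $Q<\infty$, and
\begin{equation}\label{eq:upper}
B(y)\le C\Big(\int_a^b\bar\sigma^2\dd x\Big)^{1/2}\le C\sqrt\ell\,M .
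\end{equation}

\emph{Lower bound for $Q$.} Let $y=f+g\in\mathcal A$, and let $a_j$ be the left
endpoint of $I_j$. Both $\int_{f(a_j)}^{y(t_j)}p_y$ and $\int_{f(a_j)}^{f(t_j)}p$
equal $\int_{a_j}^{t_j}p_x$. Hence
\[
c\,|g(t_j)|\le\Big|\int_{f(t_j)}^{y(t_j)}p\dd s\Big|
=\Big|\int_{f(a_j)}^{y(t_j)}(p-p_y)\dd s\Big|
\le C\int_{f(I_j)}|\log p-\log p_y|\dd s .
\]
Summing over $j$ gives $\mathbb D(p_y,p)\ge c\sum_j|g(t_j)|$. Now consider
$u=\sum_j\pm\bar k(\cdot,t_j)\in\mathcal H_0$. The average of $\|u\|^2$ over all
choices of signs is $M^2$, so some choice has $\|u\|\ge M$. For $g=ru/\|u\|$ we get
$\sum_j|g(t_j)|\ge\langle g,u\rangle\ge rM$. Thus
\begin{equation}\label{eq:lower}
Q\ge cM .
\end{equation}

\emph{The remainder.} If $[a,b]=[0,1]$, then $\eps\le M$, so
$\eps^2\le\sqrt3\,\ell^2M$. This proves the theorem in that case, which already
disproves \eqref{eq:claim}.

For general $a,b$ we use analyticity. Expanding $e^{xx'}$ in the kernel shows that
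a unit vector $g\in\mathcal H_0$ has the form
$e^{-x^2/2}\sum_jc_jx^j/\sqrt{j!}$ with $\sum_jc_j^2=1$. It therefore extends to an
entire function with $|g(z)|\le e^{|z|^2}$. Let
\[
z(\zeta)=\tfrac{a+b}2+\tfrac{b-a}4(\zeta+\zeta^{-1}),
\]
which maps the unit circle onto $[a,b]$. Choose $R>1$ so that the image of
$1\le|\zeta|\le R$ covers $[0,1]$. The function $g(z(\zeta))$ is holomorphic for
$\zeta\ne0$, bounded by $\min(1,M)$ on $|\zeta|=1$, and bounded by $C$ on
$|\zeta|=R^4$. By Hadamard's three-circle theorem, the logarithm of its maximum
modulus is convex in $\log|\zeta|$, so $|g|\le CM^{3/4}$ on $[0,1]$. By
\eqref{eq:rep},
\begin{equation}\label{eq:eps}
\eps^{4/3}\le CM,\qquad\text{and hence}\qquad \eps^2\le C\ell^{4/3}M .
\end{equation}
The theorem follows from \eqref{eq:upper}, \eqref{eq:lower} and
\eqref{eq:eps}.\done

The failure is easiest to see when $[a,b]=[0,1]$ and $p_x$ is proportional to $f'$.
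Then $p$ is constant on $S$, so $B(\bar y)=0$, whereas $Q\ge c\,\eps$. For every
admissible $p_x$, the second inequality in \eqref{eq:upper} and \eqref{eq:lower}
also refute the likelihood-weighted bound \cite[Eq.~(13)]{SB}, which has the form
of Corollary~\ref{cor:lw} with $\gamma=0$ and $S$ in place of $J$.

Additional regularity does not rescue \eqref{eq:claim}. If $p_x$ is smooth on $\R$
and $0<a<b<1$, the example satisfies every assumption of Section~3. In that case
\eqref{eq:lower} and \eqref{eq:eps} give $\eps^{3/2}=o(Q)$, so
Theorem~\ref{thm:main} with $\gamma=\frac12$ and Theorem~\ref{thm:counter} yield
\[
\frac{r\Lambda}{Q}\to1,\qquad\frac{B(\bar y)}{Q}\to0\qquad\text{as }\ell\to0 .
\]

\section{Conclusions}

The asymptotic formula of \cite{SB} does not hold, either as an identity or as an
upper bound. The correct first-order term is $r\Lambda$, which depends on the full
predictive covariance. It follows from a Taylor expansion of the characteristic
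function and the maximization of a linear functional over a sphere.
Likelihood-weighted sampling keeps a convergence guarantee, and nothing here
disputes its reported numerical performance. Its asymptotic optimality, however,
does not follow from \eqref{eq:claim}.

The corrected theorem requires a smooth kernel, a smooth compactly supported input
pdf, and the nondegeneracy condition \eqref{eq:ass}. Its remainder is
$\mathcal O(\eps^{2-\gamma})$, and we have not determined whether $\gamma=0$ is
possible. It also remains to be tested whether minimizing $\Lambda$, or its
computable upper bound, produces better designs in practice.

\end{document}
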